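# How Many Sensors Identify a Spatial Factor Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatiotemporal causal discovery seeks a few latent time series, and the causal graph among them, behind measurements taken at many locations. In the spatial factor process of Wang et al. (2025), $D$ latents are spread over space by radial basis functions, and each location applies its own unknown nonlinearity. The existing identifiability theory observes a continuum of locations, and its extension to finite grids is a heuristic requiring far more sensors than latents. We determine how many are needed. For almost every sensor layout in $\mathbb R^K$, the law of the data generically identifies the individual latents if and only if there are at least $D+K+3$ sensors. Without nonlinearities the threshold is $D+K+2$, so an unknown function at every sensor costs exactly one extra sensor in total. Regular grids are not generic layouts and need a different argument. We prove that **every** set of $D+23$ points in the plane suffices. The results allow arbitrary dependence among the latents, including instantaneous effects. The kernel centers, in contrast, are not identifiable from any number of sensors.

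## 1 Introduction

Climate and neural recordings are often modeled as a few interacting processes with overlapping spatial footprints. SPACY (Wang et al., 2025) represents each footprint by a radial basis function (RBF), passes the mixture through an unknown invertible link at each location, and learns a causal graph among the latents. That graph is meaningful only if the data determine the individual latents.

The identifiability proof for SPACY moves a location through an open ball, which cannot be done on a finite grid. Adding sensors is also not obviously helpful, since each one brings a new unknown function. We ask what these functions cost, and whether a highly symmetric layout can raise the cost substantially.

| | Number $L$ of locations | Main restriction | Recovers |
|---|---|---|---|
| Wang et al. (2025) | continuum | analytic kernels | individual latents |
| Brouillard et al. (2024) | finite | one latent per location | individual latents |
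| Lyu and Fu (2022) | $D<L\le D(D+1)/2$ | generic mixing matrix | linear mixtures of latents |
| **Theorem 2** | $D+K+3$, sharp | generic RBFs and layout | individual latents |
| **Theorem 3** | any $D+23$ planar points | generic RBFs | individual latents |

This paper makes three contributions.

1. We find the exact sensor thresholds for generic layouts, with and without unknown links.
2. We show that every planar layout is within an additive constant of the generic threshold. This is the main technical result.
3. We describe exactly what remains undetermined about the kernels, which corrects one clause of the continuum theorem.

## 2 Related Work

**Causal Representation Learning.** Guarantees for finitely many observed variables typically use variability of the latent dynamics (Yao et al., 2022), or observed variables with a single latent parent (Brouillard et al., 2024; Moran and Krishnan, 2026). Here every sensor depends on every latent, and the latents may be jointly Gaussian.

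**Post-Nonlinear Mixtures.** Lyu and Fu (2022) remove channel-wise nonlinearities using the left null space of a tall mixing matrix. Our Lemma 1 combines their idea with Pexider's equation and the denoising step of Khemakhem et al. (2020), and we claim no novelty for it. Our subject is the problem that remains: one unknown gain per sensor and an unknown change of latent basis.

**Sensor Calibration.** That problem resembles direction finding with uncalibrated arrays (Weiss and Friedlander, 1990). Eldar, Liao and Tang (2017) prove uniqueness for uniform linear arrays and uncorrelated sources, using a Toeplitz covariance. Causally related latents do not give this structure. Their frequency-shift ambiguity is the analogue of our kernel ambiguity.

**Generic Identifiability.** The sufficiency half of Theorem 1 is an analytic form of the trisecant lemma (see Chiantini and Ciliberto, 2002). Comparing tangent spaces of two representations goes back to Terracini and is central to global rigidity (Connelly, 2005). Eliminating isolated solutions with one more generic measurement is also standard (Sontag, 2002; Gesmundo et al., 2025). We use it in Theorem 2, but it is unavailable for the fixed layouts of Theorem 3. Our narrow-kernel limits are in the spirit of Draisma (2008).

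## 3 Spatial Factor Processes on Finite Layouts

**Preliminaries.** A *layout* is a set $S\subset\mathbb R^K$ of $L$ distinct sensors. Let

$$\mathcal W=\operatorname{span}\{1,x_1,\dots,x_K,|x|^2\},\qquad W=\mathcal W|_S,\qquad r=\dim W .$$

Then $r=K+2$ unless $S$ lies on a sphere or hyperplane. A layout is in *general position* if no $K+2$ sensors lie on one. A matrix is *monomial* if it is a permutation matrix times an invertible diagonal matrix.

**Forward Model.** Fix $D\ge2$ and kernels $f_i(x)=\exp(-\lambda_i|x-\rho_i|^2)$, with $\lambda_i>0$ and $\rho_i\in\mathbb R^K$. A *spatial factor process* (SFP) is

$$X^{(t)}(s)=g_s\Big(\sum_{i=1}^D f_i(s)Z^{(t)}_i\Big)+\varepsilon^{(t)}_s,\qquad s\in S,\ t\in[T].$$

Each link $g_s$ is a homeomorphism of $\mathbb R$. The noise variables are independent of each other and of $Z$, and their characteristic functions are nonzero almost everywhere. As in Wang et al., competing models share $D$ and the noise law.

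## 4 Identifiability Analysis

We compare models through the law of the observations alone.

**Definition 1 (Identifiability).** The kernels $f_1,\dots,f_D$ are *identifying* on $S$ if the following holds. Take any SFP with these kernels in which some $Z^{(t)}$ has support $\mathbb R^D$. Then every SFP with the same law of $X$ has latents satisfying

$$(\widehat Z^{(t)})_{t\le T}\overset{d}{=}(MZ^{(t)}+b)_{t\le T}$$

for a monomial matrix $M$ and a vector $b$. The layout *resolves $D$ latents* if Lebesgue-almost every $(\rho_i,\lambda_i)_{i\le D}$ is identifying. For *linear* SFPs, all links in both models are the identity.

The competing kernels need not be generic. Kernels that are identifying on a subset of $S$ are identifying on $S$.

**Theorem 1 (Linear SFPs).** For linear SFPs, almost every layout resolves $D$ latents if $L\ge D+K+2$, and almost no layout does otherwise.

**Theorem 2 (General SFPs).** Almost every layout resolves $D$ latents if $L\ge D+K+3$, and almost no layout does otherwise. More precisely:

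1. If $S_0$ has $D+K+2$ sensors in general position, then $S_0\cup\{x\}$ resolves $D$ latents for almost every $x$.
2. For almost every layout with $L=D+K+2$, a nonempty open set of kernels is not identifying.
3. For every layout with $L<D+r$, almost no kernels are identifying.

**Theorem 3 (Arbitrary Planar Layouts).** Every layout in $\mathbb R^2$ with $L\ge D+23$ resolves $D$ latents.

The proofs are in Appendix A.

**Application to regular grids.** A $100\times100$ grid resolves every $D\le 9977$ and no $D\ge9997$. For 30 latents, the largest number in the synthetic experiments of Wang et al., an $8\times8$ grid is enough.

**Recovery of the kernels.** Suppose $r=K+2$ and the kernels are generic and identifying. Lemma 1 shows that the competing kernels are, up to order, exactly those with

$$\widehat\lambda_i=\lambda_i+c>0,\qquad \widehat\lambda_i\widehat\rho_i=\lambda_i\rho_i+\xi\qquad(c\in\mathbb R,\ \xi\in\mathbb R^K).$$

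Up to constants, this multiplies all kernels by one function of $x$, which the links absorb. The same construction works on the continuum. Hence the clause $\mathcal F=\widehat{\mathcal F}$ in Theorem 2 of Wang et al. fails for RBFs. Their proof gives $g_\ell^{-1}\circ\widehat g_\ell$ the same slope at nearby locations, whereas the slope may vary. Reading the centers geographically therefore requires a further restriction on the links.

**Consequences for the causal graph.** A monomial affine map preserves all conditional independences up to relabeling, and it preserves additive-noise structure. Any graph identifiable from these features of $Z$ is thus identifiable from $X$ under Theorems 2(1) and 3.

## 5 Conclusion

A spatial factor process needs only a constant number of sensors beyond its number of latents. For generic layouts, the unknown links account for exactly one of them. For arbitrary planar layouts the optimal constant lies between 5 and 23, and we have not determined it. The results concern isotropic Euclidean RBFs and exact laws, and they give no finite-sample guarantee.

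## References

- Brouillard et al. (2024). Causal representation learning in temporal data via single-parent decoding. Preprint.
- Chiantini and Ciliberto (2002). Weakly defective varieties. *Trans. AMS* 354.
- Connelly (2005). Generic global rigidity. *Discrete Comput. Geom.* 33.
- Draisma (2008). A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212.
- Eldar, Liao and Tang (2017). Sensor calibration for off-the-grid spectral estimation. arXiv:1707.03378.
- Gesmundo, Grosdos and Uschmajew (2025). Identifiability through special linear measurements. arXiv:2505.24328.
- Khemakhem, Kingma, Monti and Hyvärinen (2020). Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*.
- Lyu and Fu (2022). Provable subspace identification under post-nonlinear mixtures. *NeurIPS*.
- Moran and Krishnan (2026). Nonlinear multi-study sparse factor analysis. arXiv:2601.18128.
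- Sontag (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- Wang, Varambally, Watson-Parris, Ma and Yu (2025). Discovering latent causal graphs from spatiotemporal data. *ICML*; arXiv:2411.05331.
- Weiss and Friedlander (1990). Eigenstructure methods for direction finding with sensor gain and phase uncertainties. *Circuits Syst. Signal Process.* 9.
- Yao, Chen and Zhang (2022). Temporally disentangled representation learning. *NeurIPS*.

## Appendix A: Theory

Vectors in $\mathbb R^S$ are multiplied pointwise. We write $e_s$ for a coordinate vector and $\mathbb R^B$ for the vectors supported on $B$. A subset of $S$ is *spanning* if $W$ restricts injectively to it.

Modulo constants, RBF exponents form an open half-space of $\mathcal W/\mathbb R$. We may therefore prove almost-everywhere statements for $w\in W^D$. Put

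$$f_i=e^{w_i},\qquad F=[f_1\cdots f_D],\qquad V=\operatorname{span}(f_i),\qquad E_i=V+f_iW .$$

A property is *generic* if it holds outside the zero set of a nonzero real-analytic function of $w$. Such a zero set is null. A lower bound on the rank of an analytic matrix is generic once it holds at one point.

Every $e_s$ is a limit of vectors $\exp(-\tau|x-s|^2)$. Hence a generic $e^{w_i}$ avoids any given proper subspace, and all minors of $F$ are generically nonzero.

### A.1 Denoising and Linearization

An *alternative* to $w$ consists of a nowhere-zero $h\in\mathbb R^S$, a tuple $\widehat w\in W^D$ and a matrix $A\in GL_D(\mathbb R)$ such that

$$v_j:=he^{\widehat w_j}=\sum_iA_{ij}f_i\qquad(j\le D).\tag{1}$$

**Lemma 1.** Let $L>D$ and let all minors of $F$ be nonzero. The kernels are identifying if and only if every alternative has $A$ monomial. The same holds for linear SFPs, using only alternatives in which $h=1$ and each $e^{\widehat w_j}$ is a multiple of an RBF.

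*Proof.* Dividing characteristic functions shows that two SFPs with the same law have noiseless parts with the same law. Put $k_s=\widehat g_s^{-1}\circ g_s$. By full support and continuity, $k=(k_s)_s$ maps $V$ into the column space $\widehat V$ of $\widehat F$.

Restrict to any $D+1$ sensors. There $V$ is a hyperplane $\sum\mu_sy_s=0$ with every $\mu_s\neq0$, and $\widehat V$ satisfies a nonzero relation $\sum\nu_sy_s=0$. For any three of these sensors, the functions $\kappa_s(x)=\nu_s(k_s(x/\mu_s)-k_s(0))$ satisfy

$$\kappa_s(x)+\kappa_{s'}(y)+\kappa_{s''}(-x-y)=0 .$$

So they are all the same continuous additive function, and it is nonzero. Thus every $k_s$ is affine, and $k(y)=y/h+k(0)$ with $k(0)\in\widehat V$. It follows that $h\widehat V=V$, that (1) holds, and that $\widehat Z\overset d=A^{-1}Z+b$ jointly over time.

Conversely, take an alternative. After multiplying each $e^{\widehat w_j}$ by $e^{-C|x|^2}$, compensating in $h$, and rescaling the columns of $A$, the $e^{\widehat w_j}$ are RBFs. In the linear case only the rescaling is needed. Then $\widehat g_s(y)=g_s(h(s)y)$ and $\widehat Z=A^{-1}Z$ reproduce $X$. Let $Z$ have independent standard Laplace coordinates. The affine symmetries of this law are signed permutations, so Definition 1 forces $A$ to be monomial. ∎

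### A.2 Narrow Kernels and Rigidity

A *sweep* is an injective $\omega\in W$. It orders the sensors as $s_1,\dots,s_L$ by decreasing value. Gaussian elimination in this order shows that, for any subspace $G$,

$$e^{\tau\omega}G\longrightarrow\mathbb R^B\qquad(\tau\to\infty),\tag{2}$$

where $B$ is the set of $\dim G$ pivots. It lies in every initial segment to which $G$ restricts injectively.

The functions in $W$ are the affine functions of the lifted points $(s,|s|^2)$. These points are all vertices of their convex hull $P$, and no three are collinear. In particular, when $r=3$ any three sensors are spanning.

**Lemma 2.** Let $K=2$ and $r=4$, and let $s$ have degree $d\le L-2$ in $P$. Some sweep starting at $s$ has $\{s_2,\dots,s_{d+2}\}$ spanning.

*Proof.* Since $d\ge3$, we may assume that the lifts of $s_2,\dots,s_5$ are coplanar for every sweep starting at $s$. Any two such sweeps can be joined within a convex cone by a path crossing one tie hyperplane at a time. Ties then occur in disjoint pairs, because no three lifts are collinear. Each crossing changes at most one of the four points, so their plane $\Pi$ is constant.

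Every neighbor of $s$ is second in some such sweep, and so lies in $\Pi$. Hence $P\cap\Pi$ is the convex hull of the neighbors and contains exactly $d$ vertices. One of $s_2,\dots,s_{d+2}$ therefore lies off $\Pi$. ∎

**Lemma 3 (Localization).** Take a sweep for which $J=\{s_2,\dots,s_{k+1}\}$ is spanning, with $L\ge D+k$. Fix generic $f_1,\dots,f_{D-1}$ with span $V'$, and put $f_D=e^{\tau(\omega-\omega(s_1))}$. Let $\eta^\tau\to e_{s_1}$. For large $\tau$ the sum

$$V'+f_DW+\mathbb R f_D\eta^\tau$$

is direct. Every limit of vectors from these sums lies in $V'+\mathbb R^{J^+}$, where $J^+=J\cup\{s_1\}$. The same holds with complex scalars.

*Proof.* The space $W\oplus\mathbb Re_{s_1}$ restricts injectively to $J^+$. So does $G^\tau=W\oplus\mathbb R\eta^\tau$ for large $\tau$, with uniformly bounded inverse. Off $J^+$ we have $f_D=o(\min_{J^+}f_D)$. Thus unit vectors of $f_DG^\tau$ approach $\mathbb R^{J^+}$. Finally $V'\cap\mathbb R^{J^+}=0$, since at least $D-1$ sensors lie outside $J^+$. The angle between $V'$ and $f_DG^\tau$ is therefore bounded below, which gives both claims. ∎

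Call $(S,D)$ *rigid* if, generically, every $E_i$ has dimension $r+D-1$ and

$$hf_i\in E_i\ \text{ for all } i\quad\Longrightarrow\quad h\in W.$$

**Lemma 4.** The pair $(S,D)$ is rigid if every $r$ sensors are spanning and $L\ge D+r$. It is also rigid if $K=2$ and $L\ge D+6$.

*Proof.* We use induction on $D$, the case $D=1$ being trivial. Choose a sweep as in Lemma 3. Under the first hypothesis any sweep works with $k=r$. Under the second we may assume $r=4$, and we apply Lemma 2 to a vertex of degree at most 5. The induction hypothesis applies to $S'=S\setminus\{s_1\}$, which is spanning.

For $i<D$, the space $V'+f_iW$ restricts injectively to $S'$, so $E_i\to(V'+f_iW)\oplus\mathbb Re_{s_1}$. Together with Lemma 3, this gives the stated dimensions for large $\tau$.

Suppose that unit vectors $h^\tau\perp W$ violate the implication along a sequence $\tau\to\infty$. By induction, a subsequence tends to $u+\mu e_{s_1}$ with $u\in W$, and necessarily $\mu\ne0$. Then $\eta^\tau=(h^\tau-u)/\mu$ satisfies $f_D\eta^\tau\in E_D$, contradicting Lemma 3. ∎

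For a basis $v=(v_j)$ of $V$, define

$$\mathcal D_v:\mathbb R^S\times W^D\to\operatorname{Hom}(V,\mathbb R^S/V),\qquad \mathcal D_v(\eta,u)\,v_j=(\eta+u_j)v_j \bmod V .$$

Its kernel contains the space $N$ on which every $\eta+u_j$ is constant. Rigidity gives $\ker\mathcal D_f=N$.

**Lemma 5.** If $(S,D)$ is rigid, then for almost every $w$ and every alternative to it, $\operatorname{im}\mathcal D_v=\operatorname{im}\mathcal D_f$ and $\ker\mathcal D_v=N$.

*Proof.* The solutions $(w,h,\widehat w,A)$ of (1) form a real-analytic set, hence a countable union of smooth manifolds. By Sard's theorem, almost every $w$ is a regular value of the projection from each of them. For such $w$, every velocity $\dot w$ lifts to a path of solutions through any given alternative.

Differentiating $\operatorname{span}(f_i)=\operatorname{span}(v_j)$ along this path gives $\mathcal D_f(0,\dot w)\in\operatorname{im}\mathcal D_v$. Also $\mathcal D_f(\eta,0)=\mathcal D_v(\eta,0)$. Thus $\operatorname{im}\mathcal D_f\subset\operatorname{im}\mathcal D_v$. Since $\ker\mathcal D_f=N\subset\ker\mathcal D_v$, both inclusions are equalities. ∎

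### A.3 Linear Identifiability

For both lower bounds we assume the following condition, which holds for almost every layout.

**(G)** The layout is in general position, and any nonzero element of $W$ that vanishes at $r-1$ sensors takes distinct values at the others.

Any $r+1$ sensors then support a nonzero vector $u\perp W$, unique up to scale, with no zero entry among them. Condition (G) gives $u(s)+u(s')\neq0$ for any two of these sensors. Pairing $u$ with the functions $|x-s|^2$ shows that each sign occurs at least twice.

**Proof of Theorem 1.** *Sufficiency.* Let $S$ be in general position with $L\ge D+r$. By (2), generically $\dim(f_iW+f_{i'}W)=\min(L,2r)$ for $i\ne i'$. Adding the other kernels gives $\dim(E_i+E_{i'})\ge r+D$, so $E_i\ne E_{i'}$.

Apply the Sard argument of Lemma 5 to (1) with $h=1$, moving only $w_i$. If $A_{ij}\ne0$, it gives $E_i\subset V+v_jW$, and equality follows by dimension. Hence each column of $A$ has one nonzero entry.

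*Necessity.* It suffices to treat $L=D+r-1$. Choose a set $S_1$ of $r+1$ sensors, and scale its vector $u$ so that its positive entries sum to 1. Let $u(s)>0>u(s')$ be the entries of least modulus of each sign. Both moduli are at most $1/2$ and they differ, so $u(s)+|u(s')|<1$.

We can therefore choose $\omega\perp u$ on $S_1$ with $\omega(s)=1$, $\omega(s')=0$ and all other values in $(0,1)$. Extend it to an element of $W$. For large $\tau$, the vector $t=e^{\tau\omega}$ satisfies $\langle u,t\rangle>0>\langle u,1/t\rangle$. Consequently

$$\psi(c)=\langle u,\log(1+ct)\rangle=\langle u,\log(1+1/(ct))\rangle$$

has opposite signs at the ends of some compact interval $I\subset(0,\infty)$.

Temporarily set $f_1=1$ and $f_2=t$, and let $f_3,\dots,f_D$ be the coordinate vectors outside $S_1$. For a positive vector $v=f_1+cf_2+\sum_{i\ge3}c_if_i$, let $\widehat w\in W$ interpolate $\log v$ on $S_1\setminus\{s\}$. For each $c\in I$, the equations $\log v=\widehat w$ outside $S_1$ have a unique solution $(c_i)$, which is nondegenerate. The residual at $s$ is $\psi(c)/u(s)$.

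By the implicit function theorem, the solution and this sign change persist for all nearby $F$. These include $F(w)$ for an open set of $w$. For each such $w$, some $c\in I$ gives $v=e^{\widehat w}$, and replacing $f_1$ by $v$ gives a non-monomial $A$. On a small open subset, multiplying all these vectors by one $e^{-C|x|^2}$ makes them multiples of RBFs. ∎

### A.4 General Identifiability

Fix a sensor $s_0$. By moving a common factor into $h$ and rescaling the columns of $A$, we normalize alternatives so that $\widehat w_1=0$, $\widehat w_j(s_0)=0$ and $h(s_0)=1$. The normalized alternatives form the fiber over $V$ of

$$\Psi(h,\widehat w)=\operatorname{span}(he^{\widehat w_j})\in\operatorname{Gr}(D,L).$$

The differential of $\Psi$ is $\mathcal D_v$ restricted to a complement of $N$.

**Proof of Theorem 2(1).** By Lemmas 4 and 5, for almost every $w$ the map $\Psi$ on $S_0$ is an immersion at every point of this fiber. The fiber is therefore countable.

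Regard $\widehat w_j\in\mathcal W$ and $v_j=\sum_iA_{ij}f_i$ as functions on $\mathbb R^K$. An alternative extends to a new sensor $x$ only if $v_j(x)=e^{\widehat w_j(x)}v_1(x)$ for all $j$. This holds either on a null set or identically.

Suppose it holds identically. Exponentials of polynomials that are distinct modulo constants are linearly independent. Let $\Sigma\subset\mathcal W/\mathbb R$ be the set of exponents occurring in $v_1$. Then those of $v_j$ are $\Sigma+\widehat w_j$. The $\widehat w_j$ are distinct because the $v_j$ are independent.

In a lexicographic order, these $D$ translates have distinct maxima in the $D$-element set $\{w_i\}$. One maximum is thus the least element, and that translate is a singleton. So all are singletons, and $A$ is monomial.

Hence almost every $x$ eliminates all non-monomial alternatives. The exceptional set of pairs $(w,x)$ is the projection of a locally closed set, so it is measurable. Fubini's theorem and Lemma 1 finish the proof. ∎

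**Proof of Theorem 2(2).** Assume (G) and $L=D+r$.

*Choice of order.* Take $\omega_0\in W$ that vanishes on a facet of $P$ and is negative elsewhere. Add to the facet's $r-1$ sensors the next two in decreasing order of $\omega_0$. The vector $u$ of these $r+1$ sensors has opposite signs at the added two. Since each sign occurs twice, it also has opposite signs at two facet sensors $s_1,s_2$.

Perturb $\omega_0$ to $\omega$ with

$$\omega(s_1)=\omega(s_2)>\omega(s_3)>\dots>\omega(s_L),$$

keeping the same first $r+1$ sensors. Let $0\ne a\in W$ vanish at $s_3,\dots,s_{r+1}$. Since $\langle u,a\rangle=0$, we may take $a(s_1),a(s_2)>0$. They differ by (G).

*Coordinates modulo gains.* Put $w_1=0$ and $w_{k+1}=w_k-\tau\omega+z_k$, where $z_k\in W$ and $z_k(s_3)=0$. Let $b_k(s)$ be the determinant of $F$ on the rows

$$s_1,\dots,s_{k-1},\ s,\ s_{r+k+1},\dots,s_L .$$

Then $b_k\in V$ is supported on $s_k,\dots,s_{k+r}$. On this set, the rearrangement inequality gives $b_k(s)=C_kf_k(s)(\kappa_{k,s}+o(1))$, with $C_k>0$ independent of $s$. Here $\kappa_{k,s}=1-e^{z_1(s_1)-z_1(s_2)}$ if the rows include both $s_1$ and $s_2$, and $\kappa_{k,s}=1$ otherwise. The errors tend to zero in $C^1$, locally uniformly in $z$.

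On compact subsets of $\{z_1(s_1)\ne z_1(s_2)\}$ and for large $\tau$, the $b_k$ form a basis of $V$. Define

$$\Phi_\tau(z)=\Big(\big[e^{\tau\omega}b_{k+1}/b_k\big]_{s_{k+1},\dots,s_{k+r}}\Big)_{k<D}\in(\mathbb P^{r-1})^{D-1}.$$

If $\Phi_\tau(z)=\Phi_\tau(\widehat z)$, consecutive ratios $b_k/\widehat b_k$ are proportional where their domains overlap. After rescaling, they glue to a nowhere-zero $h$ with $V=h\widehat V$. So $\widehat z$ gives an alternative.

*Two preimages.* For $k\ge2$, the $k$th component of $\lim\Phi_\tau$ is $[e^{z_k}]$, a local diffeomorphism in $z_k$. The first component is

$$\big[\,e^{z_1(s_2)}-e^{z_1(s_1)}:e^{z_1(s_3)}:\dots:e^{z_1(s_{r+1})}\,\big].$$

Along $z_1=\theta a$ this equals $[m(\theta):1:\dots:1]$, where $m(\theta)=e^{\theta a(s_2)}-e^{\theta a(s_1)}$. The function $m$ vanishes at $-\infty$ and at $0$, and has exactly one critical point. It therefore takes some nonzero value twice with nonzero derivative.

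Thus $\lim\Phi_\tau$ has two regular points with the same image. For large $\tau$, an open set of $z$ near the first has partners $\widehat z$ near the second. A monomial $A$ would make $\widehat w_{\pi(i)}-w_i$ independent of $i$ modulo constants, for some permutation $\pi$. The terms in $\tau\omega$ force $\pi=\mathrm{id}$, and then $z=\widehat z$, which is false.

Adding a common element of $W$ and individual constants to the $w_i$ preserves non-monomial alternatives. This yields an open set of RBF kernels. ∎

**Proof of Theorem 2(3).** If $L\le D$, first enlarge the layout to $D+1$ sensors. The target dimension of $\Psi$ minus its source dimension is

$$D(L-D)-(L-1)-(D-1)(r-1)=(D-1)(L-D-r)<0 .$$

The rank of $d\Psi$ does not depend on $h$, and it is locally constant at generic $\widehat w$. For generic $w$, the fiber over $V$ therefore contains a curve. At most $D!$ normalized alternatives are monomial. ∎

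### A.5 Arbitrary Planar Layouts

Moving one kernel of an alternative gives a linear family of rank-one maps in $\operatorname{im}\mathcal D_f$. We show that only the true kernels produce such families.

Call a planar layout *$D$-robust* if one of the following holds:

- $r=3$ and $L\ge D+12$;
- $r=4$, $L\ge D+23$, and every circle or line misses at least 12 sensors.

In both cases, deleting any 11 sensors leaves a spanning set. Every layout with $L\ge D+23$ contains a $D$-robust one: either itself, or its intersection with a circle or line that misses at most 11 sensors.

**Lemma 6.** Let $S$ be $D$-robust with $D\ge2$. For generic exponentials $f_i$ and $t$ of elements of $W$, with $\gamma_i=1/f_i$:

1. The sum $\gamma_1W+\gamma_2W+\gamma_3W+\mathbb Rf_1\gamma_2\gamma_3+\mathbb Rf_2\gamma_1\gamma_3+\mathbb Rf_3\gamma_1\gamma_2$ is direct.
2. The sum $tW+W+t^{-1}W$ is direct.
3. $E_i\cap E_j=V$ for $i\ne j$.

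*Proof.* (1) After deleting any seven or fewer sensors, $\gamma_1W+\gamma_2W$ generically has dimension $2r$. Indeed, (2) sends $\gamma_2W$ to at most four further coordinates, and the remaining sensors are spanning.

Fix a sweep. By Lemma 4 with two kernels, $G=W+\mathbb Rf_1\gamma_2+\mathbb Rf_2\gamma_1$ has dimension $r+2$ on $S\setminus\{s_L\}$. Put $\gamma_3=e^{\tau\omega}$. Then $\gamma_3G\to\mathbb R^B$ with $|B|\le6$ and $s_L\notin B$, while $\mathbb Rf_3\gamma_1\gamma_2\to\mathbb Re_{s_L}$. The limiting sum is direct.

(2) Choose a sweep whose first seven sensors are spanning, using Lemma 2 if $r=4$. The other sensors are also spanning. For $t=e^{\tau\omega}$, the limits of $tW$ and $t^{-1}W$ thus have disjoint supports. The complement of their union is spanning.

(3) By (1) applied to $-w$, the space $f_iW+f_jW$ has dimension $2r$. Adding the other kernels gives $\dim(E_i+E_j)=2r+D-2$, so $\dim(E_i\cap E_j)=D$. ∎

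We now complexify all subspaces. A *spurious pair* consists of vectors $y_1,y_2\in\mathbb C^S$ independent modulo $V$, vectors $h_1,h_2\in\mathbb C^S$ not both in $W$, and nonzero pairs $(\alpha_i,\beta_i)\in\mathbb C^2$, such that

$$\alpha_iy_m+\beta_ih_mf_i\in E_i\qquad(i\le D,\ m=1,2).\tag{3}$$

We may change $y_m$ modulo $V$ and $h_m$ modulo $W$. We may also rescale $(h_1,h_2)$, or apply an invertible linear change in the index $m$.

**Lemma 7.** If $D\ge3$ and $S$ is $D$-robust, then generically there is no spurious pair.

*Proof.* Consider the Zariski-open set of complex matrices $F$ with $\dim V=D$ and every $\dim E_i=r+D-1$. The data in (3) are a plane in $\mathbb C^S/V$, a nonzero linear map from it to $\mathbb C^S/W$ up to scale, and a point of $(\mathbb P^1)^D$. They form a projective family over this open set, and (3) is a closed condition. Projective morphisms are closed, so existence of a spurious pair is Zariski closed. It suffices to find one $F(w)$ in the open set that has none.

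**Base case $D=3$.** Take generic $w$, scale so that $\beta_i\in\{0,1\}$, and omit the index $m$. By (3),

$$q_i:=\alpha_i\gamma_iy+\beta_ih=u_i+\sum_{j\ne i}c_{ij}f_j\gamma_i,\qquad u_i\in W .$$

We compare components in Lemma 6(1), using

$$\gamma_3(q_1-q_2)=\gamma_3(u_1-u_2)+c_{13}\gamma_1-c_{23}\gamma_2+c_{12}f_2\gamma_1\gamma_3-c_{21}f_1\gamma_2\gamma_3 .\tag{4}$$

Up to relabeling, there are four cases.

*Two $\beta_i$ vanish.* Then $y\in V$ by Lemma 6(3), which is impossible.

*Only $\beta_3$ vanishes.* Then $y\in E_3$, so we may take $y=f_3u$ with $u\in W$ nonconstant. Expression (4) equals $(\alpha_1\gamma_1-\alpha_2\gamma_2)u$. Hence $c_{12}=0$ and $c_{13}=\alpha_1u$, which forces $c_{13}=\alpha_1=0$. So $h=u_1\in W$ for both $m$, a contradiction.

*All $\beta_i=1$ and $\alpha_1=\alpha_2=0$.* Expression (4) vanishes, and again $h=u_1\in W$ for both $m$.

*All $\beta_i=1$ and $\alpha_1\alpha_2\ne0$.* The definition of the $q_i$ gives

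$$\alpha_1\gamma_1(q_2-q_3)+\alpha_2\gamma_2(q_3-q_1)+\alpha_3\gamma_3(q_1-q_2)=0 .$$

Its components in $\gamma_1W$ and $\gamma_2W$ show that the $u_i$ differ by constants. After subtracting $u_3$ from $h$, we have $\alpha_iy+hf_i\in V$ for all $i$.

Put $\ell_j=\alpha_1f_j-\alpha_jf_1$ for $j=2,3$. Then $h\ell_j\in V$ and $(h\ell_2)\ell_3=(h\ell_3)\ell_2$. Multiplying Lemma 6(1) by $f_1f_2f_3$ shows that the six products $f_if_j$ are independent. So this is an identity of quadratic polynomials, and unique factorization gives $h\ell_j=\lambda\ell_j$ for one scalar $\lambda$.

Thus $h-\lambda$ is supported where the row of $F$ is proportional to $(\alpha_i)$. There is at most one such sensor, and it does not depend on $m$. Since $\alpha_1y\equiv-(h-\lambda)f_1$ modulo $V$, the vectors $y_1,y_2$ are dependent modulo $V$, a contradiction.

**Induction step, $D\ge4$.**

*Step 1: choose a sensor to remove.* We need a sweep such that $S'=S\setminus\{s_1\}$ is $(D-1)$-robust and some initial segment $J$ of $S'$, with $|J|\le11$, is spanning. If $r=3$, any sweep works.

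If $r=4$, then $L\ge27$. At most one circle or line misses exactly 12 sensors, since two would give $2(L-12)-2\le L$. Consider its $L-12$ sensors, or any $L-12$ sensors if there is none. The degrees in $P$ sum to at most $6L-12$, so one of these sensors has degree at most $(6L-12)/(L-12)\le10$. Take it as $s_1$ and apply Lemma 2.

In both cases $S''=S'\setminus J$ is spanning, and $(S'',D-1)$ is rigid by Lemma 4. Fix $f_1,\dots,f_{D-1}$ generic for $S$, $S'$ and $S''$, with span $V'$. Write $E_i'=(V'+f_iW)|_{S'}$. By dimension, $E_i'$ restricts injectively to $S''$.

*Step 2: make the last kernel narrow.* Put

$$f_D=e^{\tau(\omega-\omega(s_1))}=e_{s_1}+\epsilon\chi,\qquad \epsilon=f_D(s_2)\to0,\quad \chi\to e_{s_2}.$$

For large $\tau$, the dimensions of $V$ and the $E_i$ are as required, as in Lemma 4. Suppose that spurious pairs exist along a sequence $\tau\to\infty$.

The map $\pi(x)=x-x(s_1)f_D$ projects onto $\mathbb C^{S'}$. It satisfies $\pi V\to V'|_{S'}$ and $\pi E_i\to E_i'$ for $i<D$. Choose $y_1,y_2\in\mathbb C^{S'}$ orthonormal and orthogonal to $\pi V$. Modulo $W$, write

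$$h_m=k_m-\epsilon^{-1}\mu_me_{s_1},\qquad k_m\in\mathbb C^{S'},\quad k_m\perp W|_{S'},$$

scaled so that $\sum_m(\|k_m\|^2+|\mu_m|^2)=1$. Take each $(\alpha_i,\beta_i)$ of unit norm, and pass to a convergent subsequence. Applying $\pi$ to (3), the limits satisfy

$$\alpha_iy_m+\beta_i\big(k_mf_i+\mu_mf_i(s_1)e_{s_2}\big)\in E_i'\qquad(i<D).\tag{5}$$

If both limits $\mu_m$ vanish, this is a spurious pair on $S'$, contrary to the induction hypothesis. After a fixed linear change in $m$, we may assume that neither vanishes.

*Step 3: localize.* Before the limit, $\eta_m=-\epsilon h_m/\mu_m$ tends to $e_{s_1}$. Lemma 3 gives $h_mf_D\notin E_D$. Condition (3) for $i=D$ therefore has $\alpha_D\ne0$, and $y_m\in E_D+\mathbb Cf_D\eta_m$.

By Lemma 3 again, the limits $y_m$ lie in $V'|_{S'}+\mathbb C^J$. Replace them in (5) by representatives supported on $J$. They remain linearly independent.

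No nonzero vector of $E_i'$ is supported on $J$, so every $\beta_i$ in (5) is nonzero. Restricting (5) to $S''$ and using rigidity gives $k_m|_{S''}\in W|_{S''}$. Subtract an element of $W|_{S'}$ so that $k_m$ is supported on $J$. The left side of (5) is then supported on $J$, and so it vanishes.

*Step 4: compare rows.* Put $p_s=(f_i(s))_{i<D}$ and $\phi=(-\alpha_i/\beta_i)_{i<D}$. We have shown that

$$k_m(s)\,p_s+\mu_m\mathbf 1_{s=s_2}\,p_{s_1}=y_m(s)\,\phi\qquad(s\in J).$$

Since $D-1\ge3$, any three of the rows $p_s$, $s\in S$, are independent. The equation at $s_2$ shows that $\phi$ is a nonzero element of $\operatorname{span}(p_{s_1},p_{s_2})$. As $y_1,y_2$ are independent, some $y_m(s)$ with $s\in J\setminus\{s_2\}$ is nonzero. The equation there makes $\phi$ proportional to $p_s$, a contradiction. ∎

**Proof of Theorem 3.** Pass to a $D$-robust subset, which is rigid by Lemma 4. Take $w$ outside the null sets of the preceding lemmas, and take any alternative.

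Fix $j$. Let $\phi$ be the $j$th coordinate functional of the basis $(v_1,\dots,v_D)$, and put $\phi_i=\phi(f_i)$. For $u\in W$, the map $x\mapsto\phi(x)uv_j \bmod V$ lies in $\operatorname{im}\mathcal D_v=\operatorname{im}\mathcal D_f$. Hence there is a vector $h_u$ with

$$\phi_i\,uv_j-h_uf_i\in E_i\qquad(i\le D).\tag{6}$$

Since $\ker\mathcal D_v=N$, we have $uv_j\in V$ only when $u$ is constant.

Suppose $D\ge3$. Choose $u_1,u_2\in W$ independent modulo constants, and put $y_m=u_mv_j$. These are independent modulo $V$, so Lemma 7 forces $h_{u_1},h_{u_2}\in W$. Thus $\phi_iy_1\in E_i$ for every $i$. By Lemma 6(3), only one $\phi_i$ is nonzero. Every row of $A^{-1}$ therefore has exactly one nonzero entry.

Suppose $D=2$, and put $t=f_2/f_1$. Divide (6) by $f_i$ and subtract the two relations to obtain

$$u\,(\phi_1A_{2j}\,t-\phi_2A_{1j}\,t^{-1})\in W+\mathbb Rt+\mathbb Rt^{-1}.$$

For nonconstant $u$, Lemma 6(2) gives $\phi_1A_{2j}=\phi_2A_{1j}=0$. Since $\phi\neq0$, column $j$ of $A$ has exactly one nonzero entry.

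In both cases $A$ is monomial, and Lemma 1 completes the proof. ∎
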